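# The minimum size of an exact formulation for the single-item discrete lot-sizing and scheduling problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of inequalities needed to describe the convex hull of the single-item discrete lot-sizing and scheduling problem, with arbitrary auxiliary variables, is determined up to an absolute constant factor for every demand pattern. If there are $T\ge2$ periods and the unit demands fall in periods $t_1<\dots<t_D$, this number is of order $W=T+\sum_k(t_k-k)$, the size of the standard dynamic program. Exact semidefinite formulations are shown to need size at least $c_\varepsilon W^{1-\varepsilon}$ for every $\varepsilon>0$. With the corresponding value of $W$, both results extend to arbitrary bounds on cumulative production when total production is fixed.

**Key words:** Discrete Lot-sizing and Scheduling, Extended Formulations, Semidefinite Programming, Dynamic Programming.

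**AMS Subject classification:** 90B30, 90C57, 90C22.

## 1 Introduction

The Discrete Lot-sizing and Scheduling Problem (DLSP) models a machine that runs either at full speed or not at all, and that is costly to start (see Fleischmann [7]). Strong relaxations for several items are built from descriptions of the single-item convex hull. One can add cutting planes in the natural variables, but the known classes are incomplete. One can also introduce auxiliary variables, which gives an exact but large model. This paper asks whether an exact model can be substantially smaller than the one supplied by dynamic programming.

Both approaches were developed by van Hoesel and Kolen. In [10] they introduce the hole-bucket inequalities, characterize the facets among them, and separate them by a shortest path computation. In [11] they obtain an exact formulation of polynomial size by splitting variables. Magnanti and Vachani [14] give cutting planes for a model with set-ups. Van Eijl and van Hoesel [4] give a partial description that suffices for Wagner–Whitin costs. We know of no earlier superlinear lower bound on the size of an exact formulation of DLSP.

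Lower bounds for formulations begin with Yannakakis [21]. Superpolynomial bounds are known for the travelling salesman [6], knapsack [16] and matching [19] polytopes, and also for semidefinite formulations [12]. See [2] for recent exponential bounds. For a polytope that has a polynomial-size formulation, the task is to find the correct polynomial. Results of this type include the bound of Goemans [8] for the permutahedron and a recent near-cubic bound for spanning trees [1].

We solve this problem for linear formulations of single-item DLSP, for each instance separately. Let $W=T+\sum_k(t_k-k)$, where $t_k$ is the $k$-th demand period. Dynamic programming gives an exact formulation with at most $8W$ inequalities. We prove that every exact linear formulation has at least $cW$ inequalities, for an absolute constant $c>0$. So there is no demand pattern for which another choice of variables saves more than a constant factor. We also prove that exact semidefinite formulations need size $c_\varepsilon W^{1-\varepsilon}$. These bounds concern formulations that are exact for all linear objectives.

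Section 2 states the results. In Section 3 we show that every instance has a face, obtained by making hole-bucket inequalities tight, which encodes enough additions of pairs of integers. Sections 4 and 5 bound the size of linear and semidefinite descriptions of such additions. Section 6 contains some consequences and open questions.

## 2 Preliminaries

### 2.1 The model

There are $T\ge 2$ periods with demands $d_t\in\{0,1\}$. Write $d_{1,t}=d_1+\dots+d_t$ and $D=d_{1,T}$. The variable $x_t$ indicates production and $y_t$ a start-up, and $x_0=0$. As in [10], the constraints are

$$x_1+\dots+x_t\ge d_{1,t}\qquad(1\le t\le T),\tag{1}$$

$$y_t\ge x_t-x_{t-1},\qquad x_t,y_t\in\{0,1\}\qquad(1\le t\le T).\tag{2}$$

We call this the *basic model*. In the *bounded model*, (1) is replaced by

$$L_t\le x_1+\dots+x_t\le U_t\qquad(1\le t\le T),\tag{3}$$

where $L_T=U_T=D$. This covers limits on stock and backlog. We assume that the model is feasible and that each bound is attained by some schedule. With $L_0=U_0=0$, both sequences then have increments $0$ or $1$.

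For the basic model put $L_t=d_{1,t}$ and $U_t=\min(t,D)$. In both models define

$$W=T+\sum_{t=1}^T(U_t-L_t).$$

For the basic model this equals $T+\sum_k(t_k-k)$.

**EXAMPLES.** Demand in the last $D$ periods gives $W=T+D(T-D)$. Demand in every even period gives $W=T+D(D+1)/2$. If only $m$ periods have no demand, then $W\le(m+1)T$.

### 2.2 The size of a formulation

A *linear formulation of size $r$* of a polytope $P$ is a polyhedron, defined by $r$ inequalities and any number of equations, of which $P$ is an affine image. A *semidefinite formulation of size $r$* uses instead an affine section of the cone of positive semidefinite (psd) $r\times r$ matrices. The minimum sizes are denoted by $\mathrm{xc}(P)$ and $\mathrm{xc}_{\rm psd}(P)$. One has $\mathrm{xc}_{\rm psd}(P)\le \mathrm{xc}(P)$.

**Theorem 1** *There is a constant $c>0$, and for each $\varepsilon>0$ a constant $c_\varepsilon>0$, with the following property. For every instance of the basic or the bounded model with $T\ge2$, the convex hull $P$ of the solutions satisfies*

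$$cW\le \mathrm{xc}(P)\le 8W,\qquad \mathrm{xc}_{\rm psd}(P)\ge c_\varepsilon T^{-\varepsilon}W\ge c_\varepsilon W^{1-\varepsilon}.$$

The upper bound is the usual network construction (compare [11]). Take nodes $(t,s,x_t)$, where $s\in[L_t,U_t]$ is the cumulative production, truncated at $D$ in the basic model. There are at most $2W$ nodes with $t<T$. Each has at most four outgoing arcs, one for each admissible value of $(x_{t+1},y_{t+1})$. The paths through this acyclic network are the solutions, and their convex hull is described by the flow equations and one nonnegativity constraint per arc.

For the lower bounds we need two notions of rank. The *nonnegative rank* of a matrix $M$ is the least $r$ such that $M$ is a sum of $r$ nonnegative matrices of rank one. The *psd rank* is the least $r$ such that $M_{ij}=\operatorname{tr}(P_iQ_j)$ with psd $r\times r$ matrices $P_i,Q_j$. We use the following facts.

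**(F1)** Let $P'$ be a face of $P$ of positive dimension. Let $M$ list the values, at points of $P'$, of affine functions that are nonnegative on $P'$. Then the nonnegative rank of $M$ is at most $\mathrm{xc}(P)$ [21], and its psd rank is at most $\mathrm{xc}_{\rm psd}(P)$ [6, 9].

**(F2)** Both ranks are additive on block-diagonal matrices. For nonnegative rank this holds because each term lies in one block. For psd rank see [5, Theorem 2.10].

### 2.3 Additive functions

Let $G$ be an abelian group and let $X\subseteq G^2$ be finite. Denote by $\mathcal K(X)$ the polyhedral cone of nonnegative functions on $X$ of the form

$$F(u,v)=a(u)+b(v)+c(u+v),$$

with arbitrary real functions $a,b,c$. Let $r_+(X)$ and $r_{\rm psd}(X)$ be the two ranks of a matrix whose rows generate $\mathcal K(X)$. A factorization of this matrix extends to all of $\mathcal K(X)$ with the same column factors.

**Theorem 2** *There is an absolute constant $c'>0$ such that $r_+(X)\ge c'|X|$ for every finite $X\subseteq\mathbb Z^2$.*

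**Theorem 3** *For each $\varepsilon>0$ there is $c'_\varepsilon>0$ such that $r_{\rm psd}(X)\ge c'_\varepsilon T^{-\varepsilon}|X|$ for all $T$ and all $X\subseteq\{0,\dots,T-1\}^2$.*

Both proofs use *sumset inequalities*. For sets $A_1,A_2$ in an abelian group, the function

$$1-\mathbf 1_{A_1}(u)-\mathbf 1_{A_2}(v)+\mathbf 1_{A_1+A_2}(u+v)\tag{4}$$

takes values in $\{0,1,2\}$ and vanishes on $A_1\times A_2$.

## 3 A face of the convex hull

In this section Theorem 1 is derived from Theorems 2 and 3. The face $\sum_t x_t=D$ of the basic model is a bounded model with the same $W$, so we consider the bounded model only.

### 3.1 Boxes

Draw a schedule as a lattice path from $(0,0)$ to $(T-D,D)$, with a step up for production and a step to the right for an idle period. The feasible paths lie between a lower path $L$ and an upper path $U$. The region between these has $\sum_t(U_t-L_t)=W-T$ unit cells. A *box* is an axis-parallel lattice rectangle of positive area contained in the region.

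**Lemma 4** *There are boxes of total area at least $(W-T)/16$, and a feasible path, such that:*

*(i) the path traverses the boxes one after another, each from its lower left to its upper right corner;*

*(ii) between consecutive boxes, their corners included, the path meets $L$ or $U$.*

**Proof.** Start at $p_0=(0,0)$. Move up as far as the region permits, to $p_1$, then to the right as far as it permits, to $p_2$, and so on until the end point. The points $p_{2i}$ lie on $L$ and the points $p_{2i+1}$ lie on $U$. The statement is invariant under exchanging the two axes, so we may assume that at least half of the cells lie below this zigzag path.

Consider the cells below the zigzag between $p_{2i}$ and $p_{2i+2}$. They form columns that hang from its horizontal segment, with heights nonincreasing from left to right. Measure depth from this segment. For $j\ge0$, let $C_j$ be the set of columns with height in $[2^j,2^{j+1})$. If $C_j\neq\emptyset$, let $R_j$ be the box formed by these columns between depths $\lfloor 2^{j-1}\rfloor$ and $2^j$. It contains at least a quarter of their cells. Keep the boxes with $j$ even or those with $j$ odd, whichever have the larger area. Summed over $i$, the area kept is at least $(W-T)/16$.

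Let $z_j$ be the point at depth $2^j$ on the right side of the last column of height at least $2^j$. If there is no such column, let $z_j=p_{2i}$. Put $z_{-1}=p_{2i+2}$. These points lie on $L$, in order of decreasing $j$.

For each box $R_j$ that is kept, replace the part of $L$ from $z_{j+1}$ to $z_{j-1}$ by a detour. The detour goes up to the lower left corner of $R_j$, crosses $R_j$ to the opposite corner, and goes right to $z_{j-1}$. It stays in the region. The replaced parts do not overlap, because the indices have equal parity. The resulting path satisfies (i) and (ii). $\square$

For the periods outside the boxes, fix $x_t$ as on this path and fix $y_t=1$. Also fix $y_t=1$ in the first period of each box. Make the constraints (3) tight at the meeting points in (ii). These equations define a face of $P$.

On this face the production in each box equals its height, and every arrangement of that production within the box is feasible. So the face is a Cartesian product. A box of height $m$ and width $n$ contributes the factor

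$$B(m,n)=\operatorname{conv}\Big\{(x_1,\dots,x_{m+n},y_2,\dots,y_{m+n})\text{ binary}:\ \sum_t x_t=m,\ \ y_t\ge x_t-x_{t-1}\ (t\ge2)\Big\}.$$

### 3.2 A hole-bucket face in each box

Reversing time and replacing $x$ by $1-x$ maps $B(m,n)$ affinely onto $B(n,m)$. Hence we may assume that $m\le n$.

**Lemma 5** *For $1\le m\le n$, the polytope $B(m,n)$ has a face whose vertices correspond to the pairs in*

$$\bar X=\{(u,v)\in\mathbb Z^2: u,v\ge0,\ v<m,\ u+v<n\}.$$

*Every function $a(u)+b(v)+c(u+v)$ of the vertices extends to an affine function on this face.*

**Proof.** Set $y_2=\dots=y_{m-1}=0$ and $x_m=0$. Production in the first $m-1$ periods is then an initial interval, possibly empty. At least one unit must be produced later, so

$$x_m+y_{m+1}+\dots+y_{m+n}\ge1.$$

This is the hole-bucket inequality with $m-1$ holes followed by one bucket. Make it tight. Then there is exactly one batch after period $m$, and the only start-up after period $m$ is at its beginning.

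Let this batch occupy the periods $m+1+u,\dots,m+1+u+v$. The initial interval has length $m-1-v$, and the possible pairs $(u,v)$ are those of $\bar X$. The values of $u$, $u+v$ and $v$ have affine indicators:

- The later batch begins in period $t>m$ exactly when $y_t=1$.
- The indicator that it ends in $t>m$ is $x_t-x_{t+1}+y_{t+1}$, where variables beyond $m+n$ are read as $0$.
- The indicator that the initial interval has length $j<m$ is $x_j-x_{j+1}$, where $x_0$ is read as $1$.

The last assertion follows. $\square$

Formulation sizes do not in general add up under Cartesian products [13]. Here they can be added because each factor is a pyramid, an idea due to Tiwary, Weltge and Zenklusen [20].

**Proof of the lower bounds in Theorem 1.** Restrict the factor of each box $i$ to the face of Lemma 5, and put $X_i=\bar X_i\setminus\{(0,0)\}$. We have $|\bar X|=mn-m(m-1)/2\ge mn/2$, and there are at most $T/2$ boxes. By Lemma 4,

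$$W\le 17T+32\sum_i|X_i|.\tag{5}$$

The pair $(0,0)$ is the only one in $\bar X_i$ with sum $0$. By choosing $c(0)$, we can therefore extend each $F\in\mathcal K(X_i)$ so that $F(0,0)=0$. This gives a nonnegative affine function on the product face, which depends on box $i$ only.

Evaluate these functions at the solutions in which one box $j$ is in a state from $X_j$ and all other boxes are in state $(0,0)$. The resulting matrix is block-diagonal. By (F1), (F2) and Theorems 2 and 3,

$$\mathrm{xc}(P)\ge c'\sum_i|X_i|,\qquad \mathrm{xc}_{\rm psd}(P)\ge c'_\varepsilon T^{-\varepsilon}\sum_i|X_i|.$$

Finally, fix any feasible $x$. It forces no start-up in at least $\lfloor T/2\rfloor$ periods. The functions $y_t$ for these periods, evaluated at the solutions with exactly one unforced start-up, form an identity matrix. Hence both sizes are at least $T/3$. Together with (5), this proves the theorem. $\square$

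## 4 Linear formulations

We first explain the proof of Theorem 2. If $A_1+A_2$ is sparse, then (4) is mostly $1$, but it is mostly $0$ on the rows $u\in A_1$ and the columns $v\in A_2$. The terms of a nonnegative factorization must therefore largely avoid these rows and columns. We choose the sets at random, in such a way that any fixed set of $s$ points avoids them only with probability $O(1/s)$. The final count is a form of the hyperplane separation bound, see [19].

Let $\mathbb T=\mathbb R/\mathbb Z$. In this section $e(t)=\exp(2\pi it)$.

**Lemma 6** *There are an integer $k$ and a continuous probability density $\mu$ on $\mathbb T^k$, with support $\Omega$, such that:*

*(i) $\Omega+\Omega$ has volume at most $1/18$;*

*(ii) $\sum_{h\in\mathbb Z^k}|\hat\mu(h)|\le 8^k$;*

*(iii) on each line through the origin, the sum of $|\hat\mu(h)|$ over the nonzero lattice points is at most $1/8$.*

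**Proof.** The density $\phi(t)=8\max(0,1-8|t|)$ on $\mathbb T$ has Fourier coefficients $(\sin(\pi j/8)/(\pi j/8))^2\in[0,1]$, with sum $\phi(0)=8$. Fix $R$ such that the coefficients with $|j|>R$ sum to at most $1/16$.

By Hoeffding's inequality and a union bound, there are $J=O(k)$ points $s_i\in\mathbb T^k$ such that $|J^{-1}\sum_i e(h\cdot s_i)|\le 1/128$ for all nonzero $h\in\mathbb Z^k$ with $\|h\|_\infty\le R$. Let $\mu$ be the average of the translates of $\phi^{\otimes k}$ by these points.

The volume of $\Omega+\Omega$ is at most $J^22^{-k}$, which gives (i) for large $k$. Property (ii) is immediate. Distinct lattice points on a line through the origin have distinct values in a coordinate of largest absolute value. Bounding the factors of the other coordinates by $1$, we find that the sum in (iii) is at most $8/128+1/16$. $\square$

Fix $k$ and $\mu$. Let $\theta,\alpha,\beta$ be independent and uniform on $\mathbb T^k$.

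**Lemma 7** *There is an absolute constant $C_0$ such that every finitely supported probability vector $\omega$ on $\mathbb Z$ satisfies*

$$\Pr\Big[\sum_u\omega(u)\mu(u\theta+\alpha)<\tfrac12\Big]\le C_0(\max\omega)^2 .$$

**Proof.** Put $\hat\omega(t)=\sum_u\omega(u)e(ut)$ and $Y_h=|\hat\mu(h)\hat\omega(h\cdot\theta)|$. By Fourier expansion, the sum in question is at least $1-Y$, where $Y=\sum_{h\ne0}Y_h$.

Let $Y'$ be the sum of $Y_hY_{h'}$ over the linearly independent ordered pairs $h,h'$. By (iii), $Y^2\le Y/8+Y'$. So $Y>1/2$ implies $Y'>3/16$.

For linearly independent $h,h'$, the pair $(h\cdot\theta,h'\cdot\theta)$ is uniform on $\mathbb T^2$. By Parseval's identity, the $L^2$-norm of $Y_hY_{h'}$ is then $|\hat\mu(h)\hat\mu(h')|\sum_u\omega(u)^2$. By (ii), the $L^2$-norm of $Y'$ is at most $64^k\max\omega$. Markov's inequality for $(Y')^2$ completes the proof. $\square$

**Proof of Theorem 2.** Define the random functions

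$$F(u,v)=1-\mathbf 1_\Omega(u\theta+\alpha)-\mathbf 1_\Omega(v\theta+\beta)+\mathbf 1_{\Omega+\Omega}((u+v)\theta+\alpha+\beta),$$

$$H(u,v)=\tfrac14-\mu(u\theta+\alpha)-\mu(v\theta+\beta).$$

Then $F\in\mathcal K(X)$ and $F\le2$. For fixed $(u,v)$, the points $u\theta+\alpha$ and $v\theta+\beta$ are independent and uniform. Hence $\mathbb EF\ge17/18$. If one of the two points lies in $\Omega$, then $F$ is at most its last term. Therefore

$$\mathbb E[H(u,v)F(u,v)]\ge\tfrac{17}{72}-\tfrac2{18}=\tfrac18.\tag{6}$$

For $Z\subseteq X$ write $H(Z)=\sum_{z\in Z}H(z)$. We claim that every fixed $Z$ satisfies

$$\mathbb E\max(H(Z),0)\le C_0.\tag{7}$$

Let $s=|Z|>0$, and call a value $u$ *frequent* if it is the first coordinate of more than $\sqrt s$ points of $Z$. There are fewer than $\sqrt s$ frequent values. So among the points with frequent $u$, each $v$ occurs at most $\sqrt s$ times. Among the other points, each $u$ occurs at most $\sqrt s$ times.

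One of these two parts has at least $s/2$ points. On that part, the distribution $\omega$ of the relevant coordinate has $\max\omega\le2/\sqrt s$. By Lemma 7, $H(Z)\le0$ except with probability at most $4C_0/s$. Since $H(Z)\le s/4$ always, (7) follows.

Now let $r=r_+(X)$, with column factors $q_1,\dots,q_r:X\to[0,1]$ scaled to have maximum $1$. In every outcome, $F=\sum_i\lambda_iq_i$ with $0\le\lambda_i\le2$. Hence

$$\sum_{z\in X}H(z)F(z)\le2\sum_{i=1}^r\int_0^1\max\big(H(\{q_i>\tau\}),0\big)\,d\tau .$$

Taking expectations and using (6) and (7), we obtain $|X|/8\le2C_0r$. $\square$

## 5 Semidefinite formulations

### 5.1 Reduction to a vector space

**Theorem 8** *Let $q$ be a prime, $G=\mathbb F_q^N$ and $p=\lceil\sqrt N\rceil$. If $N$ is sufficiently large in terms of $q$, then every $X\subseteq G^2$ satisfies $r_{\rm psd}(X)\ge\frac12q^{-408qp}|X|$.*

**Proof of Theorem 3 from Theorem 8.** Choose a prime $q$ with $(2q)^{\varepsilon/2}\ge4$, and let $N$ be minimal with $(2q)^N\ge T$. Let $I$ be the set of integers in $[0,(2q)^N)$ whose digits in base $2q$ are all less than $q$. Averaging over the integers $\alpha,\beta$ of absolute value less than $(2q)^N$, we find a set

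$$X'=X\cap\big((\alpha+I)\times(\beta+I)\big)\quad\text{with}\quad |X'|\ge4^{-N-1}|X|.$$

Identify $\alpha+I$ and $\beta+I$ with $G$ through the digits. Addition of two elements of $I$ causes no carries, so the integer sum determines the sum in $G$. Any function in $\mathcal K(X')$, taken over $G$, thus extends to a function in $\mathcal K(X)$: put $c=0$ on the remaining sums, and make $a$ and $b$ large outside $\alpha+I$ and $\beta+I$.

Theorem 8 now gives the claim for large $T$, because $4^N\le(2qT)^{\varepsilon/2}$ and $q^{408qp}=T^{o(1)}$. Bounded values of $T$ are absorbed in the constant. $\square$

The rest of this section proves Theorem 8. We write the function (4) as $|f|^2$, with $f$ taking values in a Hilbert space. If the factorization is small, $f$ satisfies an approximate linear relation between averages along the $q+1$ directions of the plane $\mathbb F_q^2$. The square roots of the averages of (4) are incompatible with this relation.

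Fix $q$. All terms $o(1)$ refer to $N\to\infty$, uniformly in $X$ and in the factorization. Let $X\neq\emptyset$, and let $F(w)=\operatorname{tr}(P_FQ_w)$, for $F\in\mathcal K(X)$ and $w\in X$, be a psd factorization of minimum size $r$. The matrix $\sum_wQ_w$ is nonsingular by minimality, so after a congruence we may assume that it is the identity. Put

$$\rho=(2r/|X|)^{1/4},\qquad k=51qp .$$

It suffices to derive a contradiction from the assumption

$$\rho\le q^{-2k}.\tag{8}$$

### 5.2 Fourier form of the factorization

From now on $e(t)=\exp(2\pi it/q)$. The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product of matrices, the latter linear in its first argument. A *contraction* is a matrix of operator norm at most $1$.

**Lemma 9** *There are a Hilbert space $\mathcal H$ of dimension at most $q^{4N}$ and contractions $K_\xi:\mathbb C^r\to\mathcal H$, for $\xi\in G^2$, such that:*

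*(i) $\mathbb E_\xi K_\xi K_\xi^*\preceq\rho^4I$;*

*(ii) for every $F:G^2\to[0,2]$ of the form $a(u)+b(v)+c(u+v)$, there are $r\times r$ matrices $g_\xi$ with $\sum_\xi|g_\xi|^2\le4$ such that*

$$f(z)=\sum_\xi e(\xi\cdot z)K_\xi g_\xi\quad\text{satisfies}\quad|f(z)|^2=F(z)\quad\text{for all }z\in G^2 .$$

**Proof.** The set $X_0=\{w:\operatorname{tr}Q_w\le\rho^4\}$ contains at least half of $X$. Let $\mathcal H=(\mathbb C^r)^{X_0}$. Its dimension is at most $|X|^2\le q^{4N}$. Let $K_\xi$ have the block $e(-\xi\cdot w)Q_w^{1/2}$ in position $w$. Then $K_\xi^*K_\xi=\sum_{w\in X_0}Q_w\preceq I$. The average of $K_\xi K_\xi^*$ is block-diagonal with blocks $Q_w$, which proves (i).

For $t\in G^2$, let $P_t$ be the row factor of the translate $w\mapsto F(w-t)$. Then $\operatorname{tr}P_t=\sum_{w\in X}F(w-t)\le2|X|$. Define $g_\xi$ by

$$|X_0|^{-1/2}P_t^{1/2}=\sum_\xi e(-\xi\cdot t)g_\xi .$$

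Parseval's identity gives $\sum|g_\xi|^2\le4$. Block $w$ of $f(z)$ equals $|X_0|^{-1/2}Q_w^{1/2}P_{w-z}^{1/2}$, and its squared norm is $F(z)/|X_0|$. This proves (ii). $\square$

### 5.3 Light families

Choose a nonzero vector $\ell=(\ell_1,\ell_2)$ on each of the $q+1$ lines through the origin of $\mathbb F_q^2$. We call these vectors *directions*. We include $(0,1)$, $(1,0)$ and $(1,-1)$, and refer to them as directions 1, 2 and 3.

For $s\in G$ and $\xi=(\xi_1,\xi_2)$, write $\ell s=(\ell_1s,\ell_2s)$ and $\xi^\ell=\ell_1\xi_1+\ell_2\xi_2$. Then $\xi\cdot\ell s=\xi^\ell\cdot s$. For $\ell\ne\ell'$, the map $\xi\mapsto(\xi^\ell,\xi^{\ell'})$ is a bijection of $G^2$.

A family $\Lambda=(\Lambda_\xi)$ of contractions $\mathbb C^r\to\mathcal H$ is called *$\ell$-light* if

$$\mathbb E[\Lambda_\xi\Lambda_\xi^*\mid\xi^\ell=a]\preceq\rho^2I\qquad\text{for all }a\in G.$$

Let $\Sigma_{\ell,a}=\mathbb E[K_\xi K_\xi^*\mid\xi^\ell=a]$, and let $\Pi_{\ell,a}$ be its spectral projection for the eigenvalues greater than $\rho^2$. Since $\Pi_{\ell,a}\preceq\rho^{-2}\Sigma_{\ell,a}$, Lemma 9 gives

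$$\mathbb E_a\Pi_{\ell,a}\preceq\rho^2I.\tag{9}$$

Write $\Pi_\ell\Lambda$ for the family $(\Pi_{\ell,\xi^\ell}\Lambda_\xi)$, and put

$$\Phi=\Pi_1\Pi_2K,\qquad\Psi=\frac1{q+1}\Big(K-\sum_\ell\Pi_\ell K\Big),$$

$$\mathcal L_\ell=\{\Phi,\ \Psi,\ K-\Pi_\ell K\}\cup\{\Pi_{\ell'}K:\ell'\ne\ell\}.$$

**Lemma 10** *Every family in $\mathcal L_\ell$ is $\ell$-light.*

**Proof.** For $K-\Pi_\ell K$ this follows from the definition of the projections. If $\ell'\ne\ell$, then $\xi^{\ell'}$ is uniform given $\xi^\ell$. By (9), $\Pi_{\ell'}\Lambda$ is then $\ell$-light for every family $\Lambda$ of contractions. This covers $\Pi_{\ell'}K$, and it covers $\Phi$ when $\ell\neq1$.

For $\ell=1$, the family $\Pi_2K$ is light, and the projection $\Pi_{1,\xi^1}$ is constant given $\xi^1$. So $\Phi$ is light in this direction too.

Finally, $\Psi$ is the average of the $q+1$ light families $K-\Pi_\ell K$ and $-\Pi_{\ell'}K$ $(\ell'\neq\ell)$. Averages of $\ell$-light families are $\ell$-light, since $|\Lambda_\xi^*h|^2$ is convex in $\Lambda_\xi$ for every vector $h$. $\square$

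### 5.4 A random subspace

The next lemma is in the spirit of hashing against quantum side information [18]. We need a bound in operator norm, which we obtain from high moments.

Let $\Gamma=\mathbb F_q^k$, and let $\theta:\Gamma\to G$ be a linear map. It acts on pairs componentwise. For $\zeta\in G^2$, the *list of $\zeta$* consists of the following contractions $Y_i$, indexed by their descriptions:

(a) $\Phi_{\zeta+\theta\gamma}$ and $\Psi_{\zeta+\theta\gamma}$, for $\gamma\in\Gamma^2$;

(b) $\Lambda_{\zeta+\theta\gamma}$, for each direction $\ell$, each $\Lambda\in\mathcal L_\ell$ and each $\gamma\in\Gamma^2$ with $\gamma^\ell=0$;

(c) $\Pi_{\ell,\zeta^\ell+\theta m}$, for each direction $\ell$ and each $m\in\Gamma$.

**Lemma 11** *For large $N$ there is an injective $\theta$ with the following property. For the list $(Y_i)$ of any $\zeta$, any complex numbers $c_{ij}$ with $|c_{ij}|\le q^{-12p}$, and any matrices $a_i,b_j$ of fitting shapes,*

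$$\Big|\sum_{i,j}c_{ij}\langle Y_ia_i,Y_jb_j\rangle\Big|\le 4(q+3)^2q^{-p}\Big(\sum_i|a_i|^2\Big)^{1/2}\Big(\sum_j|b_j|^2\Big)^{1/2}.$$

**Proof.** Choose $\theta$ uniformly among all linear maps, fix $\zeta$, and put $B_i=Y_iY_i^*$. The *label* of an index $i$ is the subspace of $\Gamma$ spanned by $\gamma_1,\gamma_2$, or by $m$ in case (c). The matrix $B_i$ depends only on the restriction of $\theta$ to the label. For any subspace $V\subseteq\Gamma$, at most $C|V|^2$ indices have their label inside $V$, where $C=(q+3)^2$.

If the label of $i$ is not contained in $V$, then

$$\mathbb E\big[B_i^2\bigm|\theta|_V\big]\preceq\mathbb E\big[B_i\bigm|\theta|_V\big]\preceq\rho^2I.\tag{10}$$

In case (c) this follows from (9). In the other cases, consider the span of $\gamma_1,\gamma_2$ in $\Gamma/V$. If it has dimension two, then $\xi=\zeta+\theta\gamma$ is conditionally uniform on $G^2$. If it has dimension one, then $\gamma^\ell\in V$ for exactly one $\ell$, and $\xi$ is conditionally uniform on a set $\{\xi^\ell=a\}$. In case (b), this $\ell$ is the direction named in the index. In each situation Lemma 10 gives (10).

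Consider a word $(i_1,\dots,i_{2p})$. Call a position *new* if its label is not contained in the sum of the earlier labels, and let $n$ be the number of new positions. Apply $B_{i_1},B_{i_2},\dots$ successively to a fixed unit vector. No step increases the norm. By (10), each new step multiplies the expected squared norm by at most $\rho^2$. Summing over an orthonormal basis of $\mathcal H$, we get

$$\mathbb E\,|\operatorname{tr}(B_{i_{2p}}\cdots B_{i_1})|\le q^{4N}\rho^n .$$

At each position the earlier labels span at most $4p$ dimensions. So there are at most $Cq^{8p}$ choices that are not new, and at most $Cq^{2k}$ that are new. By (8), the sum of $\rho^n$ over all words is at most

$$(Cq^{8p}+Cq^{2k}\rho)^{2p}\le(2Cq^{8p})^{2p}.$$

Now sum over the $q^{2N}$ values of $\zeta$. The map $\theta$ is injective with probability at least $1-q^{k-N}\ge\frac12$. Hence some injective $\theta$ satisfies, for all $\zeta$,

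$$\sum_{\rm words}|\operatorname{tr}(B_{i_{2p}}\cdots B_{i_1})|\le2q^{6N}(2Cq^{8p})^{2p}\le(4Cq^{11p})^{2p}.$$

Let $Z$ be the block matrix with block $c_{ij}Y_j^*Y_i$ in position $(j,i)$. The expansion of $\operatorname{tr}\big((Z^*Z)^p\big)$ has one term for each word, namely its trace times a coefficient of modulus at most $(q^{-12p})^{2p}$. So the operator norm of $Z$ is at most $4Cq^{-p}$, as claimed. $\square$

### 5.5 A sumset inequality that cannot be represented

Fix $\theta$ as in Lemma 11. Take a multiset $S\subseteq\Gamma$ on which every nontrivial character has average of modulus at most $q^{-12p}$. This is a small-bias set in the sense of [15]. By Hoeffding's inequality, $O(kq^{24p}\log q)$ random points suffice, so we may assume that $|S|\le q^{25p}$.

Let $\sigma$ be the distribution on $G$ obtained by choosing a uniform element of $S$ and then a uniform preimage under the surjection $\theta^{\mathsf T}:G\to\Gamma$. Its Fourier coefficient $\hat\sigma(a)=\mathbb E_{s\sim\sigma}e(a\cdot s)$ vanishes for $a\notin\theta\Gamma$, and has modulus at most $q^{-12p}$ for $a\ne0$.

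Let $\nu$ be the distribution of $\sum_\ell\ell s_\ell\in G^2$, where the $s_\ell$ are independent with distribution $\sigma$. Define $\nu_\ell$ in the same way, except that $s_\ell$ is uniform on $G$. Then

$$\hat\nu(\xi)=\prod_\ell\hat\sigma(\xi^\ell),\qquad\hat\nu_\ell(\xi)=\mathbf 1[\xi^\ell=0]\,\hat\nu(\xi).\tag{11}$$

These coefficients vanish outside $(\theta\Gamma)^2$, and have modulus at most $q^{-12p}$ for $\xi\ne0$.

Let $A_1$ and $A_2$ be the sets of first and second coordinates of the support of $\nu$. Each has at most $|S|^q$ images under $\theta^{\mathsf T}$. So $A_1$, $A_2$ and $A_1+A_2$ have density at most $|S|^{2q}q^{-k}=o(1)$ in $G$.

Let $F$ be the function (4) for these sets, and take $g_\xi$ and $f$ from Lemma 9. For a distribution $\pi$ on $G^2$, write $\langle h,h'\rangle_\pi=\mathbb E_{z\sim\pi}\langle h(z),h'(z)\rangle$, with seminorm $\|\cdot\|_\pi$. The subscript $0$ denotes the uniform distribution.

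Under $\nu_\ell$, each of $u$, $v$ and $u+v$ is uniform on $G$, with three exceptions. We always have $u\in A_1$ under $\nu_1$, $v\in A_2$ under $\nu_2$, and $u+v\in A_1+A_2$ under $\nu_3$. Since $|f|^2=F$, it follows that

$$\|f\|_\nu=0,\qquad\|f\|_0=1+o(1),\qquad
\|f\|_{\nu_\ell}=\begin{cases}o(1)&\ell=1,2,\\ \sqrt2+o(1)&\ell=3,\\ 1+o(1)&\text{otherwise.}\end{cases}\tag{12}$$

For a family $\Lambda$ put $f_\Lambda(z)=\sum_\xi e(\xi\cdot z)\Lambda_\xi g_\xi$. We abbreviate $f_\ell=f_{\Pi_\ell K}$, $\varphi=f_\Phi$ and $\psi=f_\Psi$. Thus

$$f=(q+1)\psi+\sum_\ell f_\ell.\tag{13}$$

**Lemma 12** *For every direction $\ell$:*

*(i) $\langle f_\Lambda,f_{\Lambda'}\rangle_{\nu_\ell}=\langle f_\Lambda,f_{\Lambda'}\rangle_0+o(1)$ for all $\Lambda,\Lambda'\in\mathcal L_\ell$;*

*(ii) $\langle\psi,\varphi\rangle_\nu=\langle\psi,\varphi\rangle_0+o(1)$;*

*(iii) $\langle f_\ell,\varphi\rangle_\nu=\langle f_\ell,\varphi\rangle_{\nu_\ell}+o(1)$.*

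**Proof.** For every distribution $\pi$,

$$\langle f_\Lambda,f_{\Lambda'}\rangle_\pi=\sum_{\xi,\xi'}\hat\pi(\xi-\xi')\langle\Lambda_\xi g_\xi,\Lambda'_{\xi'}g_{\xi'}\rangle.\tag{14}$$

The terms with $\xi=\xi'$ add up to $\langle f_\Lambda,f_{\Lambda'}\rangle_0$.

In (i), the other terms split by (11) over the cosets of $\{\theta\gamma:\gamma^\ell=0\}$. Apply Lemma 11 to each coset, with entries of type (b). The total is at most $o(1)\sum|g_\xi|^2=o(1)$. The proof of (ii) is the same, with the cosets of $(\theta\Gamma)^2$ and entries of type (a).

For (iii), let $z'=\sum_{\ell'\ne\ell}\ell's_{\ell'}$. Put $\chi(0)=0$, and $\chi(a)=\hat\sigma(a)$ for $a\ne0$. Then

$$\hat\nu(\xi)-\hat\nu_\ell(\xi)=\chi(\xi^\ell)\,\mathbb E\,e(\xi\cdot z').$$

For a coset $\mathcal C=\zeta+(\theta\Gamma)^2$ and $a\in\zeta^\ell+\theta\Gamma$, define the random matrix

$$h_{\mathcal C,a}=\sum_{\xi\in\mathcal C,\ \xi^\ell=a}e(\xi\cdot z')K_\xi g_\xi .$$

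By (11) and (14), the difference of the two inner products in (iii) equals

$$\mathbb E\sum_{\mathcal C}\sum_a\sum_{\xi'\in\mathcal C}\chi\big(a-(\xi')^\ell\big)\big\langle\Pi_{\ell,a}h_{\mathcal C,a},\ \Phi_{\xi'}\,e(\xi'\cdot z')g_{\xi'}\big\rangle .$$

The same two formulas give $\mathbb E\sum_{\mathcal C,a}|h_{\mathcal C,a}|^2=\|f\|_{\nu_\ell}^2\le2$. Apply Lemma 11 for each $\mathcal C$ and each value of $z'$, with entries of types (c) and (a). By the Cauchy–Schwarz inequality, the difference has modulus at most $o(1)\sqrt{2\cdot4}=o(1)$. $\square$

**Proof of Theorem 8.** We first show that $\varphi$ is close to $f$ under the uniform distribution. By (11) and (14), $f_\ell$ and $f-f_\ell$ are orthogonal with respect to $\nu_\ell$. Indeed, only terms with $\xi^\ell=(\xi')^\ell$ occur, and these contain complementary projections. For $\ell=1,2$, Lemma 12(i) and (12) therefore give

$$\|f-f_\ell\|_0^2=\|f-f_\ell\|_{\nu_\ell}^2+o(1)\le\|f\|_{\nu_\ell}^2+o(1)=o(1).$$

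Since $K-\Phi=(K-\Pi_1K)+\Pi_1(K-\Pi_2K)$, Parseval's identity yields $\|f-\varphi\|_0=o(1)$. Using Lemma 12(i) once more, we obtain

$$\langle f,\varphi\rangle_0=1+o(1),\qquad\|\varphi\|_{\nu_\ell}=1+o(1)\quad\text{for all }\ell.\tag{15}$$

Now consider the linear functional

$$\Delta(h)=\langle h,\varphi\rangle_\nu+q\langle h,\varphi\rangle_0-\sum_\ell\langle h,\varphi\rangle_{\nu_\ell}.$$

For $h=\psi$, all the inner products agree up to $o(1)$, by (i) and (ii) of Lemma 12. Hence $\Delta(\psi)=o(1)$. For $h=f_\ell$, the terms for $\nu$ and $\nu_\ell$ cancel up to $o(1)$ by (iii). The other $q$ terms of the sum each equal $\langle f_\ell,\varphi\rangle_0+o(1)$ by (i). Hence $\Delta(f_\ell)=o(1)$. By (13), we conclude that $\Delta(f)=o(1)$.

On the other hand, (12), (15) and the Cauchy–Schwarz inequality give

$$|\Delta(f)|\ge q-\big(\sqrt2+q-2\big)-o(1)=2-\sqrt2-o(1).$$

For large $N$ this is a contradiction. So (8) is false, which means that $r>\frac12q^{-8k}|X|$. $\square$

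## 6 Concluding remarks

Theorem 1 also restricts separation algorithms of the kind given in [10]. Suppose that a class of inequalities is indexed by the source–sink paths of an acyclic network. The arc lengths are affine in $(x,y)$, and each inequality says that its path has nonnegative length. Node potentials express the whole class by one inequality per arc and one for the sink. So if the class describes the convex hull, the network has at least $cW-1$ arcs.

The results carry over to the model with set-ups, in which there are binary variables $z_t\ge x_t$ and the start-up constraints read $y_t\ge z_t-z_{t-1}$ (compare [14]). Its face $z=x$ is the polytope studied here, so both lower bounds hold. The network of Section 2.2, with $z_t$ as the last component of a node, has at most $12W$ arcs.

The constants in our lower bounds are very small, and we have not tried to improve them. The bounds do not apply to formulations that are exact only for special costs, such as those of [4] or those surveyed in [17], nor to relaxations that are not exact. Two questions remain open here. The first is whether semidefinite formulations can save an unbounded factor, necessarily $T^{o(1)}$, over linear ones. The second is how large a relaxation must be if it only has to imply the hole-bucket inequalities.
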